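# Content Creation with Spillovers: Tight Approximation and Exact Average-Case Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When creators benefit from one another's effort, dividing attention among them so as to maximize welfare is NP-hard. Ohayon, Taitler and Ben-Porat (2026) gave approximation guarantees for bounded spillovers and for random interaction graphs. We improve both. For bounded spillovers, we determine the best factor achievable in polynomial time at every value of the parameters, assuming P ≠ NP. For random interaction graphs, we sharpen the guarantee of their greedy algorithm from $1-O(N^{-1/4})$ to $1-O(1/N)$ and show that this rate is tight. We then give a polynomial-time algorithm that finds an *exactly optimal* allocation with high probability, for every mean spillover other than the critical value $1/2$.

## 1 Introduction

Generative tools let one creator's work raise the quality of another's. A platform that rewards creators with attention therefore faces a coupled problem: the reward needed to motivate a creator depends on who else has been motivated.

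Ohayon, Taitler and Ben-Porat (2026), henceforth OTB, model this situation as the Content Creation with Spillovers game. Their Provisional Allocation mechanisms always have a Pareto-dominant equilibrium, but the best such mechanism is hard to approximate. Their main algorithmic theorem treats two cases. If spillovers amplify qualities by at most $1+\beta$ and marginal qualities by at most $1+\eta$, then ignoring spillovers loses a factor of about $(1+\beta)(1+\eta)$. If the interaction graph on $N$ creators is random, then activating the cheapest creators gives a $1-O(N^{-1/4})$ approximation.

This leaves two questions. Is the product $(1+\beta)(1+\eta)$ the true computational price of spillovers? And on a random instance, must an efficient platform give up any welfare at all?

### 1.1 Our Contribution

We answer these questions with three results.

**1) The Threshold for Bounded Spillovers.** Let $\kappa=1+\beta+\sqrt{\beta^2+2\beta}$ and
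$$\rho(\beta,\eta)=\begin{cases}\max\{1+\beta,\ (1+\eta)^2\}&\text{if }\eta\le\beta,\\ (1+\beta)\min\{1+\eta,\ \kappa\}&\text{if }\eta\ge\beta.\end{cases}$$

**Theorem 1** (Informal; see Theorems 3 and 4). *Up to an additive loss of 1, every factor above $\rho(\beta,\eta)$ is achievable in polynomial time, and every factor below it is NP-hard.*

For example, the factor falls from $12.1$ to less than $1.72$ at $(\beta,\eta)=(0.1,10)$, and from $8$ to $4$ at $(3,1)$. It remains finite when $\eta=\infty$. The guarantee also dispenses with OTB's concavity assumption and holds against all real allocations, whereas theirs is against allocations on a grid.

**2) The Sharp Rate of the Greedy Algorithm.** On random interaction graphs, optimal welfare has order $N$. OTB bound the loss of their Greedy Cost Selection algorithm (GCS) by $O(N^{3/4})$. We show that the loss is $O(1)$, with a smaller failure probability, and prove a matching lower bound.

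**3) Exact Optimization.** A new algorithm, Window Search, removes the remaining loss.

**Theorem 2** (Informal; see Theorems 5 and 6). *On random interaction graphs, with high probability:*

- *GCS is a $(1-O(1/N))$-approximation, and this rate cannot be improved for GCS.*
- *If the mean spillover differs from $1/2$, Window Search finds an optimal allocation in polynomial time.*

The main text gives proof sketches, and the appendices give complete proofs.

### 1.2 Related Work

OTB is the closest work, and we know of no later improvement of its guarantees. Two other lines of research are relevant.

**Contracts and complementarities.** Multi-agent contract design (Dütting et al. 2023) also divides a limited reward among strategic agents. It has been studied under budgets (Feldman et al. 2025), and supermodular rewards make it hard to approximate (Deo-Campo Vuong et al. 2024; Ezra et al. 2026). Bounded spillovers resemble bounded curvature, for which optimal ratios are known (Sviridenko, Vondrák and Ward 2017). Our upper bound builds on OTB's idea of inflating an allocation and extracting a feasible part of it. We use all inflation factors simultaneously, through the envelope theorem (Milgrom and Segal 2002).

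**Random knapsack problems.** Schauer (2016) proved that a simple greedy rule is asymptotically optimal for random quadratic knapsack. Exact algorithms are known for random *linear* problems (Goldberg and Marchetti-Spaccamela 1984; Dyer and Frieze 1989; Beier and Vöcking 2004; Dey, Dubey and Molinaro 2021; Borst et al. 2023). We borrow two ideas from that literature: closing a duality gap with random subset sums, which goes back to Lueker (1982), and enumerating the solutions of small reduced cost. Here the objective is quadratic and the constraint is nonlinear, so reduced costs depend on the solution itself. We handle this dependence with a first-moment bound over all local optima, in the spirit of counts of metastable states in spin glasses (Bray and Moore 1980).

## 2 Model

We use OTB's model.

**Players, Qualities and Costs.** Player $i\in[N]$ chooses an effort $x_i\in[0,1]$. Her cost $c_i(x_i)\in[0,1]$ is convex and non-decreasing, with $c_i(0)=0$. Her quality $Q_i(\mathbf x)\in[0,1]$ is non-decreasing in every effort. All these functions are twice continuously differentiable, and $\partial^2Q_i/\partial x_i\partial x_j\ge0$ for $j\ne i$.

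**Mechanisms and Equilibria.** An *allocation* is a vector $\mathbf p\ge0$ with $\sum_ip_i\le1$. It gives player $i$ the utility $p_iQ_i(\mathbf x)-c_i(x_i)$. The resulting game is supermodular, so largest best responses are non-decreasing in one's own share and in the others' efforts. The game has a greatest equilibrium $\bar{\mathbf x}(\mathbf p)$, in which everyone plays her largest best response (Topkis 1998; OTB, Proposition 2).

**The Design Problem.** Welfare is $SW(\mathbf x)=\sum_iQ_i(\mathbf x)$. The benchmark is $OPT=\sup_{\mathbf p}SW(\bar{\mathbf x}(\mathbf p))$, taken over all allocations.

## 3 Tight Guarantees for Structured Instances

### 3.1 Bounded Spillovers

**Definition 1** (OTB). An instance is *$(\beta,\eta)$-bounded* if, for all $i$ and $\mathbf x$,
$$Q_i(\mathbf x)\le(1+\beta)Q_i(x_i,\mathbf 0_{-i}),\qquad \frac{\partial Q_i}{\partial x_i}(\mathbf x)\le(1+\eta)\frac{\partial Q_i}{\partial x_i}(x_i,\mathbf 0_{-i}).$$
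We write $\eta=\infty$ when the second condition is dropped.

Let $f_i(z)=Q_i(z,\mathbf 0_{-i})$, and let $y_i(p)$ be the largest maximizer of $pf_i-c_i$. OTB's NSR-Solver maximizes $\sum_if_i(y_i(p_i))$ over allocations whose entries are multiples of $\varepsilon$. This multiple-choice knapsack problem takes $O(N/\varepsilon^2)$ time if, as in OTB, evaluating a stand-alone best response costs one step.

**Theorem 3.** *On every $(\beta,\eta)$-bounded instance with $\eta\in[0,\infty]$, the output $\hat{\mathbf p}$ of NSR-Solver satisfies*
$$SW(\bar{\mathbf x}(\hat{\mathbf p}))\ \ge\ \frac{OPT}{(1+N\varepsilon)\,\rho(\beta,\eta)}-1.$$

*Proof Sketch.* Remove the spillovers and multiply the optimal shares by $t\ge1$. Some players now fall short of their equilibrium efforts. The resulting quality shortfall, integrated over $t$, is at most a $\beta$ fraction of the stand-alone quality. This yields $\kappa$. When $\eta<\beta$, we account separately for the quality produced at zero effort, which needs no share. ∎

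### 3.2 Hardness Result

**Theorem 4.** *Fix rational $\beta,\eta\ge0$, allowing $\eta=\infty$, and fix $1\le\rho'<\rho(\beta,\eta)$. Unless P = NP, no polynomial-time algorithm guarantees welfare $OPT/\rho'-o(N)$ on $(\beta,\eta)$-bounded instances. This holds even if costs are linear and each quality is a polynomial, given by an arithmetic formula and concave in the player's own effort.*

Thus $(1+\beta)(1+\eta)$ is the right factor precisely when $\eta=0$ or $\beta\le\eta\le\kappa-1$.

## 4 Optimal Welfare under Random Interaction Graphs

### 4.1 Random Interaction Graphs

**Definition 2** (OTB). Player $i$ has quality $\frac1Nx_i(q_i+\sum_{j\ne i}r_{ij}g_{ij}x_j)$ and cost $\frac1Nc_ix_i$. All parameters are independent. The $q_i$ and $g_{ij}$ follow a fixed distribution on $(0,1]$, $r_{ij}\sim\mathrm{Bern}(r)$ for a fixed $r>0$, and $c_i\sim\mathrm{Uni}[0,1]$.

For $i\neq j$ write $w_{ij}=r_{ij}g_{ij}$, with mean $\mu$ and variance $\sigma^2$, and put $w_{ii}=q_i$. For $S\subseteq[N]$, let
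$$B_i(S)=\sum_{j\in S}w_{ij},\qquad \Phi(S)=\sum_{i\in S}B_i(S),\qquad P(S)=\sum_{i\in S}\frac{c_i}{B_i(S)}.$$
Utilities are linear in own effort, so greatest equilibria are binary. If $S$ is the active set, then $p_i\ge c_i/B_i(S)$ for all $i\in S$. Conversely, giving exactly these shares to $S$, and nothing to anyone else, activates exactly $S$. Hence, as OTB observe,
$$OPT=\max\{\Phi(S)/N:\ P(S)\le1\}.$$

From now on $N$ is sufficiently large, constants may depend on the distribution, and arithmetic operations have unit cost. We label the players so that $c_1\le\dots\le c_N$.

### 4.2 The GCS Algorithm

GCS activates the prefix $[k_0]$, where $k_0$ is the largest $k$ with $P([k])\le1$. It runs in $O(N^2)$ time. Denote its welfare by $SW_{\rm GCS}$.

**Theorem 5.** *With probability at least $1-e^{-\sqrt N}$,*
$$SW_{\rm GCS}\ \ge\ OPT-O(1)\ =\ (1-O(1/N))\,OPT.$$
*If $\mu<1/2$ and $\sigma>0$, then $SW_{\rm GCS}\le OPT-\Omega(1)$ with probability $1-O(N^{-2})$.*

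*Proof Sketch.* A player's spillovers typically deviate from their mean by a relative amount of order $N^{-1/2}$. This can justify departing from the cost order only for about $\sqrt N$ players near the cutoff. Each such departure is worth about $N^{-1/2}$ in welfare. ∎

### 4.3 The Window Search Algorithm

For sets of size $k$, define the scaled total share and the Lagrangian
$$\Psi(S)=N\mu k\,P(S),\qquad H_\gamma(S)=\gamma\Phi(S)-\Psi(S).$$
Let $M=K\sqrt{N\ln N}$ for a constant $K$, and let $\tau_k=\lfloor Nc_k\rfloor/N$. The family $\mathcal F_k$ consists of the $k$-sets that contain every player with $c_i<\tau_k-M/N$ and no player with $c_i>\tau_k+M/N$. In particular, $[k]\in\mathcal F_k$.

A *swap* replaces one member of a set by a non-member. A set in $\mathcal F_k$ is a *local optimum* if no swap within $\mathcal F_k$ raises $H_\gamma$ by more than 1. Finally, let $\mathcal K$ be the set of integers in $[\mu N,(\mu+\frac12)N]$.

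> **Algorithm 1: Window Search** (with constants $\Gamma,K,\Delta$)
>
> 1. Record the set $[k_0]$ chosen by GCS.
> 2. If $\mu<1/2$ and $\sigma>0$, then for each $k\in\mathcal K$ and each $\gamma\in\{0,N^{-2},2N^{-2},\dots,\Gamma\}$:
>    - Starting from $[k]$, make swaps within $\mathcal F_k$ that raise $H_\gamma$ by more than 1, until a local optimum $S$ is reached.
>    - Record every set reachable from $S$ by swaps within $\mathcal F_k$ along which $H_\gamma\ge H_\gamma(S)-\Delta\ln^2N$.
> 3. Among the recorded sets with $P\le1$, activate one that maximizes $\Phi$.

**Theorem 6.** *If $\mu\ne1/2$, there are constants $\Gamma,K,\Delta$ such that, with probability $1-O(N^{-2})$, Window Search halts within $N^{O(1)}$ steps and returns an allocation with welfare exactly $OPT$.*

Stopping at this time bound and falling back on GCS gives polynomial time on every input. It also preserves the guarantee of Theorem 5.

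*Proof Sketch.* Every local optimum has two properties. First, only polynomially many sets have a Lagrangian value that is higher, or lower by $O(\ln^2N)$, and the search reaches all of them. Second, the values of $\Phi$ on such sets are finely spaced. The second property implies that an optimal set maximizes some $H_\gamma$ up to $O(\ln^2N)$. The first then implies that the algorithm records it. ∎

## 5 Discussion and Future Work

The two tractable regimes behave differently. Under bounded spillovers, no efficient algorithm has a better worst-case factor than one that ignores spillovers, unless P = NP. On random graphs, the platform can exploit the spillovers fully in polynomial time, although the gain over GCS is only an additive constant.

Three questions remain open. Theorem 6 does not cover $\mu=1/2$, where the cutoff meets the end of the cost distribution, and there we have only Theorem 5. The exponent in its running time depends on the distribution, and we have not optimized it. Finally, the qualities in Theorem 4 are not graph-based, so a better factor may be possible for that subclass.

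## References

- Beier, R.; Vöcking, B. 2004. Random knapsack in expected polynomial time. *J. Comput. Syst. Sci.* 69.
- Bellare, M.; Goldwasser, S.; Lund, C.; Russell, A. 1993. Efficient probabilistically checkable proofs and applications to approximation. *STOC*.
- Borst, S.; Dadush, D.; Huiberts, S.; Tiwari, S. 2023. On the integrality gap of binary integer programs with Gaussian data. *Math. Program.* 197.
- Bray, A.; Moore, M. 1980. Metastable states in spin glasses. *J. Phys. C* 13.
- da Cunha, A.; d'Amore, F.; Giroire, F.; Lesfari, H.; Natale, E.; Viennot, L. 2023. Revisiting the random subset sum problem. *ESA*; arXiv:2204.13929.
- Deo-Campo Vuong, R.; Dughmi, S.; Patel, N.; Prasad, A. 2024. On supermodular contracts and dense subgraphs. *SODA*.
- Dey, S.; Dubey, Y.; Molinaro, M. 2021. Branch-and-bound solves random binary IPs in polytime. *SODA*.
- Dütting, P.; Ezra, T.; Feldman, M.; Kesselheim, T. 2023. Multi-agent contracts. *STOC*.
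- Dyer, M.; Frieze, A. 1989. Probabilistic analysis of the multidimensional knapsack problem. *Math. Oper. Res.* 14.
- Ezra, T.; Feldman, M.; Molina, M.; Schlesinger, M. 2026. Sources of complexity in multi-agent combinatorial contracts. arXiv:2611.41397.
- Feldman, M.; Gal-Tzur, Y.; Ponitka, T.; Schlesinger, M. 2025. Budget-feasible contracts. arXiv:2504.01773.
- Goldberg, A.; Marchetti-Spaccamela, A. 1984. On finding the exact solution of a zero-one knapsack problem. *STOC*.
- Lueker, G. 1982. On the average difference between the solutions to linear and integer knapsack problems. In *Applied Probability–Computer Science: The Interface*.
- Lueker, G. 1998. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Struct. Algorithms* 12.
- Milgrom, P.; Segal, I. 2002. Envelope theorems for arbitrary choice sets. *Econometrica* 70.
- Ohayon, S.; Taitler, B.; Ben-Porat, O. 2026. Content creation with spillovers: An incentive design approach. arXiv:2603.14372.
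- Schauer, J. 2016. Asymptotic behavior of the quadratic knapsack problem. *Eur. J. Oper. Res.* 255.
- Sviridenko, M.; Vondrák, J.; Ward, J. 2017. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Math. Oper. Res.* 42.
- Topkis, D. 1998. *Supermodularity and Complementarity*. Princeton University Press.
- Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

## A Proofs Omitted from Section 3

### Proof of Theorem 3

Fix any allocation $\mathbf p$ and let $\mathbf x=\bar{\mathbf x}(\mathbf p)$. With $Z=(1+N\varepsilon)(SW(\bar{\mathbf x}(\hat{\mathbf p}))+1)$, it suffices to prove $SW(\mathbf x)\le\rho Z$. For $t\ge1$, define
$$v_i(t)=\min\{f_i(x_i),f_i(y_i(tp_i))\},\quad V(t)=\sum_iv_i(t),\quad V^*=\sum_if_i(x_i),\quad V_0=\sum_if_i(0).$$
The following lemma is proved after the theorem.

**Lemma 1.** *We have $\int_1^\infty(V^*-V(t))\,dt\le\beta V^*$. If $\eta<\infty$, then $V(1+\eta)=V^*$.*

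**Step 1 (extracting an allocation).** This step follows OTB. Give player $i$ the weight $\varepsilon\lceil tp_i/\varepsilon\rceil$ and the value $v_i(t)-f_i(0)\in[0,1]$. The total weight is at most $(1+N\varepsilon)t$.

Sort the players by decreasing value per unit weight, with zero weights first, and take the longest prefix of weight at most 1. Together with the next player, if there is one, this prefix holds at least a $1/((1+N\varepsilon)t)$ fraction of the total value.

Use the weights as shares on the prefix, and give zero to everyone else. This is a grid allocation, and each player contributes at least $f_i(0)$ to the objective of NSR-Solver. Hence
$$\sum_if_i(y_i(\hat p_i))\ge V_0+\frac{V(t)-V_0}{(1+N\varepsilon)t}-1.$$
By supermodularity, $\bar x_i(\hat{\mathbf p})\ge y_i(\hat p_i)$. Therefore, for every $t\ge1$,
$$Z\ \ge\ V_0+\frac{V(t)-V_0}{t}\ \ge\ \frac{V(t)}t.\tag{1}$$

**Step 2 (the case $\eta\ge\beta$).** If $\eta<\infty$, taking $t=1+\eta$ gives $V^*\le(1+\eta)Z$. Next, suppose $R=V^*/Z>1$. Lemma 1 and (1) give
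$$\beta RZ\ \ge\ \int_1^R(R-t)Z\,dt=\tfrac12(R-1)^2Z,$$
so $R\le\kappa$. Since $SW(\mathbf x)\le(1+\beta)V^*$, the claim follows.

**Step 3 (the case $\eta\le\beta$).** Apply the first condition of Definition 1 at zero own effort, and integrate the second. This gives
$$SW(\mathbf x)\le(1+\beta)V_0+(1+\eta)(V^*-V_0)\le\rho\Big(V_0+\frac{V^*-V_0}{1+\eta}\Big)\le\rho Z,$$
where the last step is (1) at $t=1+\eta$. ∎

### Proof of Lemma 1

We argue for one player and drop her index. If $p=0$, then $x$ minimizes $c$, so $y(0)\ge x$ and $v(t)=f(x)$ for all $t$.

Suppose $p>0$, and let $F(z)=Q_i(z,\mathbf x_{-i})\ge f(z)$. Define
$$m(t)=\max_{0\le z\le x}\Big[\frac{c(x)-c(z)}p-t\big(f(x)-f(z)\big)\Big]\ge0.$$
Every maximizer $z_t$ satisfies $z_t\le y(tp)$. This is clear if $y(tp)\ge x$. Otherwise $z_t$ maximizes $tpf-c$ on all of $[0,1]$, and $y(tp)$ is the largest such maximizer. Thus $v(t)\ge f(z_t)$.

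The equilibrium condition gives $(c(x)-c(z))/p\le F(x)-F(z)$. Hence $m(1)\le F(x)-f(x)\le\beta f(x)$. The function $m$ is convex and Lipschitz, and $m'(t)=f(z_t)-f(x)$ wherever it is differentiable. Therefore
$$\int_1^\infty\big(f(x)-v(t)\big)dt\le m(1)\le\beta f(x).$$
Finally, $F(x)-F(z)\le(1+\eta)(f(x)-f(z))$ for $z\le x$. So $z=x$ is a maximizer at $t=1+\eta$, which gives $v(1+\eta)=f(x)$. ∎

### Proof of Theorem 4

For every fixed $\delta>0$, it is NP-hard to distinguish Set Cover instances with a cover of size $k$ from those with no cover of size at most $k/\delta$ (Bellare et al. 1993). We reduce from this problem with a small rational $\delta$. Assume first that $\eta\ge\beta$. Then $\beta>0$, since $\rho>1$.

**Step 1 (two quality curves).** Take a rational $R\in[1+\beta,\min\{1+\eta,\kappa\}]$ with $(1+\beta)R>\rho'$. Put $s=(R^2+1)/(2R)$. Since $R\le\kappa$, we have $s\le1+\beta\le R$. Define
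$$f_0(x)=\begin{cases}sx&x\le1/(Rs),\\ \sqrt{2Rsx-1}/R&x\ge1/(Rs).\end{cases}$$
This function is concave and $C^1$, with $f_0(1)=1$ and $f_0'=s/\max\{1,Rf_0\}$.

Bernstein polynomials preserve concavity, endpoint values and slope bounds, and they converge in $C^1$. So there is a fixed concave polynomial $f$ with
$$f(0)=0,\quad f(1)=1,\quad s/R\le f'\le s,\quad Rff'<(1+\delta)s.$$
Its coefficients can be taken rational. Indeed, the last condition is open, and the others follow from rational linear constraints on the Bernstein coefficients.

Choose $\lambda\in[0,1]$ with $(1-\lambda)s+\lambda R=1+\beta$, and let $F(x)=(1-\lambda)sx+\lambda Rf(x)$. Then $F$ is concave. Using $x\le f(x)$, we obtain
$$f'\le s\le F'\le Rf',\qquad f\le F\le(1+\beta)f,\qquad F(1)=1+\beta.$$

**Step 2 (the instance).** Each set $j$ becomes a player with quality $x_j$ and cost $\delta x_j/k$. In the greatest equilibrium her effort is 1 if $p_j\ge\delta/k$, and 0 otherwise. Hence at most $k/\delta$ sets are active. Let
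$$h(\mathbf x)=\prod_{\text{elements }e}\Big(1-\prod_{j\ni e}(1-x_j)\Big).$$
This function is non-decreasing, takes values in $[0,1]$, and vanishes at $\mathbf 0$. On binary profiles it indicates whether the active sets form a cover.

Add $n$ further players, where $n$ is the square of the size of the Set Cover instance. With $p_0=(1-\delta)/n$, give each of them
$$Q_i=\frac{(1-h)f(x_i)+hF(x_i)}{1+\beta},\qquad c_i(x_i)=\frac{sp_0x_i}{1+\beta}.$$
By Step 1, the instance satisfies the model's assumptions and is $(\beta,\eta)$-bounded.

**Step 3 (the gap).** Suppose there is a cover of size $k$. Spend $\delta$ on it and give each added player $p_0$. Since $F'\ge s$, all of them exert full effort, so $OPT\ge n$.

Now take any allocation whose active sets do not form a cover, so that $h=0$. An added player with effort $y>0$ has $p_if'(y)\ge sp_0$, and hence $f(y)\le(1+\delta)p_i/(Rp_0)$. Summing over the players bounds the welfare by
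$$\frac{1+\delta}{1-\delta}\cdot\frac{n}{(1+\beta)R}+o(n).$$
For small $\delta$ and large instances, this is below $n/\rho'-o(N)$. So whenever a cover of size $k$ exists, the assumed algorithm activates a cover of size at most $k/\delta$. This decides the gap problem.

**Step 4 (the case $\eta<\beta$).** If $\rho=(1+\eta)^2$, use the instance above with parameters $(\eta,\eta)$. If $\rho=1+\beta$, give the added players the quality $(1+\beta h)/(1+\beta)$ and any linear cost. This instance is $(\beta,0)$-bounded. Its welfare is at least $n$ when a cover is active, and $n/(1+\beta)+o(n)$ otherwise. ∎

## B Proofs Omitted from Section 4

**Tools.** We use the Hoeffding, Chernoff, Berry–Esseen and Dvoretzky–Kiefer–Wolfowitz (DKW) inequalities, together with three facts.

- **(F1)** An $n\times n$ matrix with independent centered entries in $[-1,1]$ has operator norm $O(\sqrt n)$ with probability at least $1-2e^{-n}$ (Vershynin 2018, Theorem 4.4.5).
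- **(F2)** There is a universal constant $C$ with the following property. Let $\epsilon\in(0,1/3)$, and take $n\ge C\ln(1/\epsilon)$ independent uniform variables on $[-1,1]$. With probability at least $1-\epsilon$, every point of $[-1,1]$ is within $\epsilon$ of one of their subset sums (Lueker 1998; stated in this form by da Cunha et al. 2023, Theorem 1).
- **(F3)** With probability $1-O(N^{-2})$, every subinterval of $[0,1]$ of length $\lambda\ge N^{-1/2}$ contains $(1+o(1))N\lambda$ costs. This follows from Chernoff's bound for the intervals with endpoints in $N^{-1}\mathbb Z$.

**Setup and notation.** Let $A_{ij}=w_{ij}-\mu$ and $e_i(S)=\sum_{j\in S}A_{ij}$. The matrix $A$ is independent of the costs and is centered off the diagonal. By (F1), we may assume $\|A\|=O(\sqrt N)$.

We consider sizes $k\ge\alpha N$, where $\alpha=\mu^2/2$, and write $b=\mu k$. A $k$-set $S$ has $B_i(S)=b+e_i(S)$. This gives the exact identities
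$$\Phi(S)=\mu k^2+\sum_{i,j\in S}A_{ij},\qquad \Psi(S)=N\sum_{i\in S}c_i-\frac Nb\sum_{i,j\in S}c_iA_{ij}+R(S),\tag{2}$$
where
$$R(S)=\frac Nb\sum_{i\in S}\frac{c_i\,e_i(S)^2}{b+e_i(S)}\ \ge0.$$
For the given $k$, put
$$\xi_{i,1}=\frac1{\sqrt N}\sum_{j\le k}A_{ij},\qquad \xi_{i,2}=\frac1{\sqrt N}\sum_{j\le k}A_{ji},\qquad \xi_{i,3}=\frac1{\sqrt N}\sum_{j\le k}c_jA_{ji}.$$
Given the costs, for each fixed $l$ the variables $(\xi_{i,l})_i$ are independent and uniformly sub-Gaussian.

Let $z=\mathbf 1_S-\mathbf 1_{[k]}$ and $D=S\triangle[k]$. Expanding (2), and using $\sum_iz_i=0$ and the bound on $\|A\|$, gives
$$\Phi(S)-\Phi([k])=\sqrt N\sum_{i\in D}z_i(\xi_{i,1}+\xi_{i,2})+O(\sqrt N|D|),\tag{3}$$
$$\Psi(S)-\Psi([k])=N\sum_{i\in D}|c_i-c_k|-\frac{N^{3/2}}b\sum_{i\in D}z_i(c_i\xi_{i,1}+\xi_{i,3})+O(\sqrt N|D|)+R(S)-R([k]).\tag{4}$$

### Proof of Theorem 5

We use three lemmas, which are proved after the theorem. The symbol $\sim$ means that the ratio tends to 1, uniformly in $k$.

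**Lemma 2.** *With probability $1-N^{O(1)}e^{-2\sqrt N}$, the following hold for all $k\ge\alpha N$.*

*(a) We have $P([k])\sim k/(2\mu N)$ and $\Phi([k])\sim\mu k^2$. For $k<N$,*
$$P([k+1])-P([k])\sim\frac1{2\mu N},\qquad \Phi([k+1])-\Phi([k])\sim2\mu k.$$

*(b) Every $k$-set $S$ satisfies*
$$\frac2\mu\,|\Phi(S)-\Phi([k])|+\sqrt N\,|S\triangle[k]|\ \le\ \Psi(S)-\Psi([k])+O(N).$$

**Lemma 3.** *Let $G=\sqrt{N\ln N}$. With probability $1-O(N^{-2})$, the following hold for all $k\ge\alpha N$. Every $\xi_{i,l}$ is $O(\sqrt{\ln N})$. If a $k$-set $S$ has $|S\triangle[k]|=O(G)$, then every $e_i(S)$ is $O(G)$, and any swap changes $R(S)$ by $O(\ln N)$.*

**Lemma 4.** *Let $\mu<1/2$ and $\sigma>0$. There is $\delta_0>0$ such that, for each constant $L\ge1$, the following holds with probability $1-O(N^{-2})$. For every $k\in\mathcal K$, some $k$-set $S$ has $|c_i-c_k|\le3L/\sqrt N$ for all $i\in S\triangle[k]$, and*
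$$\Phi(S)\ge\Phi([k])+\delta_0LN,\qquad \Psi(S)\le\Psi([k])+3L(L-1)N.$$

**Step 1 (optimal sets are large).** Lemma 2(a) gives $k_0\ge\mu N$. Let $S^*$ be an optimal set, of size $k$. Then
$$k^2\ge\Phi(S^*)\ge\Phi([k_0])\ge(1-o(1))\mu^3N^2.$$
So $k\ge\alpha N$ and $OPT=\Theta(N)$. If $k_0=N$, then GCS is optimal. Assume $k_0<N$, so that $P([k_0+1])>1$.

**Step 2 (the sizes differ by a constant).** Since $P(S^*)\le1$, Lemma 2(b) gives
$$\frac2\mu|\Phi(S^*)-\Phi([k])|+\sqrt N|S^*\triangle[k]|\le N\mu k\,(1-P([k]))+O(N).$$
We now apply the increments in Lemma 2(a).

- If $k>k_0$, the right side is at most $-k(k-k_0-1)/4+O(N)$, and the left side is non-negative.
- If $k\le k_0$, the right side is at most $k(k_0+1-k)+O(N)$. The left side is at least $\frac2\mu(\Phi([k_0])-\Phi([k]))\ge2k(k_0-k)$.

In both cases $|k-k_0|=O(1)$, and the right side is $O(N)$. Therefore
$$|k-k_0|=O(1),\qquad|\Phi(S^*)-\Phi([k])|=O(N),\qquad|S^*\triangle[k]|=O(\sqrt N).\tag{5}$$
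It follows that $\Phi(S^*)\le\Phi([k_0])+O(N)$. Dividing by $N$ proves the guarantee.

**Step 3 (tightness).** If $\mu<1/2$, Lemma 2(a) gives $k_0\sim2\mu N$, so $k_0\in\mathcal K$. When also $\sigma>0$, Lemma 4 with $L=1$ gives a set $S$ with $P(S)\le P([k_0])\le1$ and welfare at least $SW_{\rm GCS}+\delta_0$. ∎

### Proof of Lemma 2

Each event below fails with probability at most $N^{O(1)}e^{-2\sqrt N}$.

**(a)** By DKW, $|c_k-k/N|\le N^{-1/4}$ for all $k$. By Hoeffding's inequality, all $\xi_{i,l}$ are $O(N^{1/4})$. Hence
$$B_i([k])\sim\mu k,\qquad \sum_{i\le k}w_{i,k+1}\sim\mu k,\qquad\sum_{i\le k}c_i\sim\frac{k^2}{2N},\qquad\sum_{i\le k}c_iw_{i,k+1}\sim\frac{\mu k^2}{2N}.$$
These give the claims on $P([k])$ and on $\Phi$. For the remaining claim, write
$$P([k+1])-P([k])=\frac{c_{k+1}}{B_{k+1}([k+1])}-\sum_{i\le k}\frac{c_iw_{i,k+1}}{B_i([k])B_i([k+1])}.$$
The first term is $\sim1/(\mu N)$ and the sum is $\sim1/(2\mu N)$.

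**(b)** We have $R(S)\ge0$ and $R([k])=O(\|A\mathbf 1_{[k]}\|^2/N)=O(N)$. By (3) and (4), there is a constant $C$ such that the left side of (b), minus $\Psi(S)-\Psi([k])$, is at most
$$O(N)+C\sqrt N\,(Z_1+Z_2+Z_3),\qquad Z_l=\sum_{i=1}^N\Big(1+|\xi_{i,l}|-\frac{\sqrt N|c_i-c_k|}{3C}\Big)_+.$$
By Chernoff's bound, every interval of length $N^{-1/2}$ contains $O(\sqrt N)$ costs. Condition on such costs. Independence and the inequality $e^{x_+}\le1+e^x$ give
$$\mathbb E\,e^{Z_l}\le\prod_i\Big(1+O(1)\,e^{-\sqrt N|c_i-c_k|/(3C)}\Big)=e^{O(\sqrt N)}.$$
By Markov's inequality, $Z_l=O(\sqrt N)$ except with probability $e^{-2\sqrt N}$. A union bound over $k$ and $l$ completes the proof. ∎

### Proof of Lemma 3

Condition on the costs. Hoeffding's inequality and a union bound give the bound on $\xi_{i,l}$ and, for all $k$ and $j\ne j'$,
$$\sum_{l\le k}c_lA_{lj}A_{lj'}=O(G),\qquad\sum_{l\le k}c_lA_{lj}\,e_l([k])=O(G^2).$$
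For the second estimate, replace $e_l([k])$ by $e_l([k]\setminus\{j\})$, which changes the sum by at most $N$. Then condition on all columns other than $j$. This fixes coefficients of size $O(G)$, so Hoeffding's inequality applies.

Now let $|D|=O(G)$. Then $e_l(S)=e_l([k])+\sum_{j'\in D}z_{j'}A_{lj'}=O(G)$. Consequently, for every $j$,
$$\sum_{l\in S}c_lA_{lj}e_l(S)=\sum_{l\le k}c_lA_{lj}e_l(S)+O(G^2)=O(G^2).\tag{6}$$

Let $\psi(e)=e^2/(b+e)$. For $e=O(G)$ and $|u|\le2$,
$$\psi(e)=O(\ln N),\qquad\psi(e+u)-\psi(e)=\frac{2eu}b+O\Big(\frac{\ln N}N\Big).$$
Replacing $i\in S$ by $j\notin S$ therefore changes $R$ by
$$O(\ln N)+\frac{2N}{b^2}\sum_{l\in S}c_le_l(S)(A_{lj}-A_{li}),$$
which is $O(\ln N)$ by (6). ∎

### Proof of Lemma 4

Let $n=\lfloor L\sqrt N\rfloor$. By (F3), $c_{k+n}-c_{k-n+1}\le3L/\sqrt N$ and $c_k\ge\mu/2$. Condition on the costs.

Since $\mathbb E\xi_{i,l}^2\le1$, we have $\Pr(|\xi_{i,l}|>4)\le1/16$. Apply Chernoff's bound separately for each $l$. Except with probability $e^{-\Omega(n)}$, at least half the players in $(k-n,k]$ have all three $|\xi_{i,l}|\le4$. Call these players *ordinary*.

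For a constant $\Lambda$, call $j\in(k,k+n]$ *strong* if $\xi_{j,1}\ge\Lambda$ and $|\xi_{j,2}|,|\xi_{j,3}|\le4$. These events are independent across $j$, and $\xi_{j,1}$ is independent of $(\xi_{j,2},\xi_{j,3})$. By Berry–Esseen, each event has probability at least $4\delta_0$, for some $\delta_0\in(0,1/4]$ that depends on $\Lambda$ but not on $L$. So, except with probability $e^{-\Omega(n)}$, at least $d=\lceil\delta_0L\sqrt N\rceil$ players are strong.

Form $S$ by replacing $d$ ordinary players with $d$ strong ones. By (3), (4), Lemma 3 and $N/b\ge1$,
$$\Phi(S)-\Phi([k])\ge d\sqrt N(\Lambda-C),\qquad\Psi(S)-\Psi([k])\le d\sqrt N\,(3L-\mu\Lambda/2+C),$$
where $C$ depends on neither $\Lambda$ nor $L$. Take $\Lambda=2(C+3)/\mu$ and use $d\le L\sqrt N$. ∎

### Proof of Theorem 6

If $\mu>1/2$, Lemma 2(a) gives $P([N])<1$, so GCS is optimal. If $\sigma=0$, all $w_{ij}$ and $q_i$ equal $\mu$, and GCS is again optimal. Assume from now on that $\mu<1/2$ and $\sigma>0$. The key lemma, proved after the theorem, describes all local optima at once.

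**Lemma 5.** *Fix $\Gamma$, and then fix a sufficiently large $K$. For every constant $C$, with probability $1-O(N^{-2})$, the following hold for all $k\in\mathcal K$, all grid values $\gamma\le\Gamma$, and every local optimum $S\in\mathcal F_k$ of $H_\gamma$.*

*(a) There are $N^{O(1)}$ sets $S'\in\mathcal F_k$ with $H_\gamma(S')\ge H_\gamma(S)-C\ln^2N$. Each of them satisfies $|\Phi(S')-\Phi(S)|=O(\sqrt N\ln N)$. Each is reachable from $S$ by swaps within $\mathcal F_k$ along which $H_\gamma\ge H_\gamma(S)-O(\ln^2N)$.*

*(b) For every $\lambda$ with $|\lambda-\Phi(S)|\le C\sqrt N\ln N$, some $S'\in\mathcal F_k$ satisfies*
$$H_\gamma(S')\ge H_\gamma(S)-O(\ln^2N),\qquad\lambda\le\Phi(S')\le\lambda+O(\ln^2N).$$

Let $S^*$ be an optimal set with the smallest value of $P$, and let $k=|S^*|$. By (5) and $k_0\sim2\mu N$, we have $k\in\mathcal K$. By the choice of $S^*$, every $k$-set $S$ satisfies
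$$\Phi(S)\ge\Phi(S^*)\ \Longrightarrow\ \Psi(S)\ge\Psi(S^*).\tag{7}$$
For each grid value $\gamma$, let $S_\gamma$ maximize $H_\gamma$ over $\mathcal F_k$. It is in particular a local optimum.

**Step 1 (a bounded multiplier suffices).** By (5) and Lemma 4 with a large constant $L$, some $\hat S\in\mathcal F_k$ has $\Phi(\hat S)\ge\Phi(S^*)+N$ and $\Psi(\hat S)\le\Psi([k])+O(N)$. By Lemma 2(b), every $k$-set $S$ has $\Psi(S)\ge\Psi([k])-O(N)$. So if $\Phi(S)<\Phi(S^*)$, then
$$H_\Gamma(\hat S)-H_\Gamma(S)\ge\Gamma N-O(N).$$
The implied constant depends on neither $\Gamma$ nor $K$. Fix an integer $\Gamma$ that makes the right side positive. Then $\Phi(S_\Gamma)\ge\Phi(S^*)$.

**Step 2 (the duality gap).** Let $\gamma$ be the smallest grid value with $\Phi(S_\gamma)\ge\Phi(S^*)$. We claim that
$$H_\gamma(S^*)\ge H_\gamma(S_\gamma)-O(\ln^2N).\tag{8}$$
For $\gamma=0$, this follows from (7). Otherwise let $\gamma'=\gamma-N^{-2}$. Since $0\le\Phi\le N^2$,
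$$H_\gamma(S_{\gamma'})\ge H_{\gamma'}(S_{\gamma'})\ge H_{\gamma'}(S_\gamma)\ge H_\gamma(S_\gamma)-1.$$
Lemma 5(a) now gives $\Phi(S_\gamma)-\Phi(S_{\gamma'})=O(\sqrt N\ln N)$. The value $\Phi(S^*)$ lies between $\Phi(S_{\gamma'})$ and $\Phi(S_\gamma)$, so Lemma 5(b) applies to $S_\gamma$ with $\lambda=\Phi(S^*)$.

The resulting set $S'$ has $\Psi(S')\ge\Psi(S^*)$ by (7), and $\Phi(S')\le\Phi(S^*)+O(\ln^2N)$. Hence $H_\gamma(S^*)\ge H_\gamma(S')-O(\ln^2N)$, which proves (8).

**Step 3 (the optimal set lies in the window).** Suppose a $k$-set $S\notin\mathcal F_k$ has $|S\triangle[k]|=O(\sqrt N)$. Then there are $i\in S\setminus[k]$ and $j\in[k]\setminus S$ with $N(c_i-c_j)\ge M-1$. Replace $i$ by $j$.

By Lemma 3, the other terms of (2) change $H_\gamma$ by $O(\sqrt{N\ln N})$, with a constant independent of $K$. For large $K$, the swap therefore raises $H_\gamma$ by at least $M/2$. It also brings $S$ closer to $[k]$, so repeating it leads into $\mathcal F_k$.

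By (5), this argument applies to $S^*$. If $S^*\notin\mathcal F_k$, it gives $H_\gamma(S_\gamma)\ge H_\gamma(S^*)+M/2$, contradicting (8).

**Step 4 (the search).** Let $S$ be the local optimum that the algorithm finds for this $k$ and $\gamma$. By (8), $H_\gamma(S^*)\ge H_\gamma(S)-O(\ln^2N)$. By Lemma 5(a), the algorithm records $S^*$ if $\Delta$ is a large enough constant.

**Runtime.** There are $O(N^3)$ pairs $(k,\gamma)$. Each local search makes $O(N^2)$ swaps, because $H_\gamma([k])\ge-O(N^2)$ and $H_\gamma\le\Gamma N^2$. By Lemma 5(a) with $C=\Delta$, each subsequent breadth-first search visits $N^{O(1)}$ sets. ∎

### Proof of Lemma 5

Fix $k$, $\gamma$, and a non-random candidate $\tau\in N^{-1}\mathbb Z\cap[\mu/2,\ \mu/2+3/4]$ for $\tau_k$. There are $O(N^4)$ such triples, and by (F3) they include the actual values $\tau_k$. Apart from (F3) and Lemma 3, which hold globally, every event used below fails with probability $O(N^{-10})$ for a given triple.

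**Step 1 (a quadratic model).** In this proof we use the original, unsorted labels. Let
$$y_i=N(c_i-\tau),\qquad I=\{i:y_i<-M\},\qquad W=\{i:|y_i|\le M\},\qquad m=|W|.$$
Condition on $I$, on $W$, and on the costs outside $W$. By (F3), we need only consider outcomes with $|I|\ge\mu N/3$ and $M\le m\le3M$. The variables $(y_i)_{i\in W}$ are now independent and uniform on $[-M,M]$.

Put $a=\gamma+N\tau/b\le a_0:=\Gamma+\mu^{-2}$. For distinct $i,j\in W$, let $J_{ij}=A_{ij}+A_{ji}$ and $J_{ii}=0$, and define
$$v_i=\sum_{l\in I}(A_{il}+A_{li}),\qquad\chi_i=\sum_{l\in I}\Big(aA_{il}+\Big(\gamma+\frac{Nc_l}b\Big)A_{li}\Big).$$
For large $K$, Hoeffding's inequality gives $|\chi_i|\le M/4$ for all $i\in W$. We clip each $\chi_i$ to $[-M/4,M/4]$, which changes nothing on this event, and set $\zeta_i=\chi_i-y_i$.

The pairs $(\zeta_i,v_i)$ are i.i.d. and independent of $J$. Given $v_i$, the density of $\zeta_i$ is at most $1/(2M)$, with equality on $[-3M/4,3M/4]$.

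For a $k$-set $S=I\cup X$ with $X\subseteq W$, the identities (2) become
$$\Phi(S)=\text{const}+\sum_{i\in X}v_i+\tfrac12\mathbf 1_X^\top J\mathbf 1_X+\Big[\sum_{i\in X}A_{ii}\Big],$$
$$H_\gamma(S)=\text{const}+\sum_{i\in X}\zeta_i+\tfrac a2\mathbf 1_X^\top J\mathbf 1_X+\Big[a\sum_{i\in X}A_{ii}+\sum_{i\in X}\frac{y_ie_i(S)}b-R(S)\Big].$$
If $\tau=\tau_k$, these sets form $\mathcal F_k$, and each has $|S\triangle[k]|\le m$. By Lemma 3 and $M^2/b=O(\ln N)$, a swap then changes each bracket by $O(\ln N)$. By (F3), $X$ is also *balanced*, meaning that $0.45m\le|X|\le0.55m$.

**Step 2 (reduced costs).** For any $X\subseteq W$, let $J_i(X)=\sum_{j\in X}J_{ij}$. Let $s_i=1$ on $X$ and $s_i=-1$ on $W\setminus X$. For an integer $\theta$, define
$$t_i=s_i\big(\zeta_i+aJ_i(X)-\theta\big)+\ell,$$
where $\ell$ is a sufficiently large constant times $\ln N$. Call $(X,\theta)$ *stable* if $t_i\ge0$ for all $i\in W$.

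By Step 1, at a local optimum the value of $\zeta_i+aJ_i(X)$ at a non-member exceeds its value at a member by at most $O(\ln N)$. So every local optimum yields a stable pair, with $\theta=\lfloor\min_{i\in X}(\zeta_i+aJ_i(X))\rfloor$.

Hoeffding's inequality and a union bound over at most $(2N)^d$ vectors give $|z^\top Jz|=O(d^{3/2}\sqrt{\ln N})$, for every $d$ and every $z\in\{0,\pm1\}^W$ with $d$ nonzero entries. For $S,S'\in\mathcal F_k$, write $D=S\triangle S'$, $d=|D|$ and $t(D)=\sum_{i\in D}t_i$. Since $\sum_{i\in D}s_i=0$, Step 1 gives
$$\begin{aligned}H_\gamma(S')-H_\gamma(S)&=-t(D)+O\big(d\ln N+d^{3/2}\sqrt{\ln N}\big),\\ \Phi(S')-\Phi(S)&=-\sum_{i\in D}s_i\big(v_i+J_i(X)\big)+O\big(d\ln N+d^{3/2}\sqrt{\ln N}\big).\end{aligned}\tag{9}$$

Steps 3–6 concern only the variables $(\zeta_i,v_i)$ and $J$. They do not condition on $\tau=\tau_k$ or on any earlier event.

**Step 3 (interactions are small).** We show that every balanced stable pair satisfies
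$$|\theta|\le M/2,\qquad\max_{i\in W}|J_i(X)|\le\sqrt N.\tag{10}$$
Let $X_\theta=\{i:\zeta_i\ge\theta\}$. By (F1), Chernoff's bound and Hoeffding's inequality, we may assume the following.

- $\|J\|=O(\sqrt m)$.
- At most $0.4m$ players have $\zeta_i\ge0.49M$, and at most $0.4m$ have $\zeta_i\le-0.49M$.
- For each integer $|\theta|\le M/2$, only $O(N^{1/3})$ players have $|\zeta_i-\theta|\le(a_0+1)N^{1/3}$.
- For each such $\theta$, $\max_i|J_i(X_\theta)|\le\sqrt N/2$. Here we use that $X_\theta$ is independent of $J$.

For every $X$ we have $\sum_iJ_i(X)^2=O(m^2)=O(N\ln N)$. So all but $O(N^{1/3}\ln N)$ players have $|J_i(X)|\le N^{1/3}$. In a stable pair, such a player can belong to $X\triangle X_\theta$ only if $|\zeta_i-\theta|\le(a_0+1)N^{1/3}$.

If $\theta>M/2$, this forces $|X|\le0.4m+o(m)$, contradicting balance. The case $\theta<-M/2$ is symmetric. Hence $|\theta|\le M/2$ and $|X\triangle X_\theta|=O(N^{1/3}\ln N)$. Since the entries of $J$ are bounded, (10) follows.

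**Step 4 (the first-moment estimate).** Fix a non-random $X$ and an integer $|\theta|\le M/2$. Let $\pi_\pm=\Pr(\pm(\zeta_i-\theta)\ge0)$. Then $\pi_++\pi_-=1$ and $\pi_\pm\ge1/8$. Write
$$\pi_i=\pi_{s_i},\qquad\delta_i=\frac{as_iJ_i(X)+\ell}{2M}.$$
Given any $J$ that satisfies (10) for this $X$, the pairs $(t_i,v_i)$ are independent. By the density property in Step 1, for $0\le L=O(\ln N)$,
$$\Pr(t_i\ge L\mid J)=\pi_i-\frac L{2M}+\delta_i.\tag{11}$$

There is a constant $C_1$ such that, for every $U\subseteq W$ and all non-random numbers $u_i\ge1/10$,
$$\mathbb E_J\prod_{i\in U}(u_i+\delta_i)_+\ \le\ \Big(\prod_{i\in U}u_i\Big)\,\mathbb E_J\exp\Big(\sum_{i\in U}\frac{\delta_i}{u_i}\Big)\ \le\ N^{C_1}\prod_{i\in U}u_i.\tag{12}$$
Indeed, the exponent is a constant of size at most $15\ell$ plus a linear form in at most $m^2$ independent, bounded, centered variables. The coefficients of this form are $O(1/M)$, so Hoeffding's lemma bounds its exponential moment by $O(1)$.

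**Step 5 (few reduced costs are small).** Let $V_i=1+|v_i|/\sqrt N$, so that $\mathbb Ee^{V_i}\le C_0$ for a constant $C_0$. Fix an integer $\omega\ge\ln N$. For $J$ satisfying (10), the inequality $e^{x_+}\le1+e^x$, equation (11) and the density bound give
$$\mathbb E\big[\mathbf 1\{t_i\ge0\}\,e^{(V_i-t_i/\omega)_+}\mid J\big]\le\pi_i+\frac{C_0\omega}{2M}+\delta_i.$$
Multiply over $i$, apply Markov's inequality and (12), and sum over all $X\subseteq W$. For this $\theta$, the probability that some stable pair satisfying (10) has $\sum_i(V_i-t_i/\omega)_+>C_2\omega$ is at most
$$e^{-C_2\omega}N^{C_1}\Big(1+\frac{C_0\omega}M\Big)^m\le N^{C_1}e^{-(C_2-3C_0)\omega}.$$
For large $C_2$, the sum over $\omega$ and $\theta$ is $O(N^{-10})$. Outside this event, $\sum_{i\in D}V_i\le t(D)/\omega+C_2\omega$ for all $D$ and $\omega$. Take $\omega=\lceil\max\{\ln N,\sqrt{t(D)}\}\rceil$. Every balanced stable pair then satisfies
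$$|D|\le\sum_{i\in D}V_i=O\big(\ln N+\sqrt{t(D)}\big)\qquad\text{for all }D\subseteq W.\tag{13}$$

**Step 6 (enough reduced costs are small).** We need one more lemma, which is proved below.

**Lemma 6.** *Let $Y_1,\dots,Y_n$ be independent. Suppose each is distributed as the difference of two independent copies of $v_i$, plus a constant in $[-2\sqrt N,2\sqrt N]$. For all constants $C',C''\ge1$, if $n/\ln N$ exceeds a sufficiently large constant, then the following holds with probability at least $1-N^{-C''}$. Every number of absolute value at most $C'\sqrt N\ln N$ is within $O(n)$ of a subset sum of the $Y$'s.*

Let $L=C_3\ln N$ and $n=\lfloor L/4\rfloor$, for a constant $C_3$ chosen below. The *core* of a stable pair is $Z=\{i:t_i<L\}$. Fix $\theta$, and for $X,Z\subseteq W$ define
$$\nu(X,Z)=\Big(\frac L{2M}\Big)^{|Z|}\prod_{i\notin Z}\Big(\pi_i-\frac L{2M}\Big).$$
This is a product probability measure on pairs $(X,Z)$. Under $\nu$, both $|Z\cap X|$ and $|Z\setminus X|$ are binomial with mean at least $L/2$. So both are at least $n$, except on a set of $\nu$-measure at most $2e^{-L/16}$.

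When both are at least $n$, choose $n$ disjoint pairs $(i,j)\in(Z\cap X)\times(Z\setminus X)$ by a rule that depends only on $(X,Z)$. Associate with each pair the number
$$Y=v_j+J_j(X)-v_i-J_i(X).$$
Call $(X,Z)$ *bad* if there are too few pairs, or if these numbers violate the conclusion of Lemma 6 with $C'=C+1$.

Fix $(X,Z)$ and a matrix $J$ satisfying (10). For $i\in Z$, the law of $v_i$ restricted to the event $0\le t_i<L$ is at most $L/(2M)$ times its unconditional law. By (11), the conditional probability that $(X,\theta)$ is stable, has core $Z$, and is bad is at most
$$\Big(\frac L{2M}\Big)^{|Z|}\,\Pr\big((X,Z)\text{ is bad}\mid J\big)\prod_{i\notin Z}\Big(\pi_i-\frac L{2M}+\delta_i\Big).$$
If there are enough pairs and $C_3$ is large, Lemma 6 bounds the middle factor by $N^{-C_1-12}$, uniformly in such $J$. Now apply (12) and sum over $(X,Z)$. The total is at most
$$N^{C_1}\big(2e^{-L/16}+N^{-C_1-12}\big).$$
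Since $C_1$ does not depend on $C_3$, this is $O(N^{-12})$ for large $C_3$. After a union bound over $\theta$, we may assume that no balanced stable pair has a bad core.

**Step 7 (conclusion).** Let $\tau=\tau_k$, and let $S$ be a local optimum with its stable pair.

For (a), suppose $H_\gamma(S')\ge H_\gamma(S)-C\ln^2N$, and put $x=\max\{\ln N,\sqrt{t(D)}\}$. By (13), $d=O(x)$. Then (9) gives
$$x^2=O\big(x\ln N+x^{3/2}\sqrt{\ln N}\big),$$
so $x=O(\ln N)$. Thus $d=O(\ln N)$ and $t(D)=O(\ln^2N)$. The bound on $|\Phi(S')-\Phi(S)|$ follows from (9), (10) and (13).

Perform the swaps that make up $D$ one at a time. Since all $t_i\ge0$, each intermediate difference $D'\subseteq D$ has $t(D')\le t(D)$. So (9) gives the required path.

To count these sets, note that (13) implies that only $O(\ln N+u)$ players have $t_i\le u$. Hence $\sum_ie^{-t_i/\ln N}=O(\ln N)$. The number of sets $D$ with $t(D)=O(\ln^2N)$ is therefore at most
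$$N^{O(1)}\sum_{D\subseteq W}e^{-t(D)/\ln N}=N^{O(1)}\prod_{i\in W}\big(1+e^{-t_i/\ln N}\big)=N^{O(1)}.$$

For (b), swap any subfamily of the $n$ pairs from Step 6. Then $d\le2n$ and $t(D)\le2nL$. By (9), $H_\gamma$ changes by $O(\ln^2N)$, and $\Phi$ changes by the corresponding subset sum of the $Y$'s plus $O(\ln^2N)$.

Since the core is not bad, every change in $\Phi$ of size at most $(C+1)\sqrt N\ln N$ can be realized to within $C_4\ln^2N$, for some constant $C_4$. Aiming at the change $\lambda-\Phi(S)+C_4\ln^2N$ proves (b). ∎

### Proof of Lemma 6

Each $Y_j$ has variance $4|I|\sigma^2=\Theta(N)$ and mean at most $2\sqrt N$ in absolute value. Let $Y_j'$ be Gaussian with the same mean and variance. Its density is at least $c/\sqrt N$ on $[-2\sqrt N,2\sqrt N]$, for a constant $c>0$.

By Berry–Esseen, the distribution functions of $Y_j$ and $Y_j'$ differ by $O(N^{-1/2})$. Couple the two variables by their quantiles, independently across $j$. The density bound then gives $|Y_j-Y_j'|=O(1)$ whenever $|Y_j'|\le\sqrt N$.

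The same bound lets us generate $Y_j'$ as a mixture that, with probability $2c$, draws uniformly from $[-\sqrt N,\sqrt N]$. Except with probability $e^{-\Omega(n)}$, at least $cn$ indices use this component. Condition on the set of these indices and split it into two halves.

In the first half, the positive values sum to $\Omega(n\sqrt N)$ and the negative values to $-\Omega(n\sqrt N)$, except with probability $e^{-\Omega(n)}$. When $n/\ln N$ is large, the partial sums of the positive or of the negative values come within $\sqrt N$ of every target.

Apply (F2) to the second half with $\epsilon=N^{-C''-1}$. Its subset sums correct the remaining difference to within 1. Replacing each $Y_j'$ by $Y_j$ adds an error of $O(n)$. The total failure probability is at most $N^{-C''}$ when $n/\ln N$ is large enough. ∎
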